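# Still in the shallows: the computational reach of subsampled EigenPro for smooth data densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a smooth kernel is very slow on targets that are not smooth. Ma and Belkin identified this barrier and proposed a remedy, EigenPro, which flattens the top of the spectrum using eigenvectors estimated from $M$ randomly chosen points. We ask how much of the barrier the remedy removes. Throughout, the dimension is fixed, the step size is stable, and the number of eigenvectors is at most a fixed fraction of $M$ (any fraction below one for $\pm1$ labels).

We first show that the barrier survives whenever the data have a Schwartz density. For a class of kernels containing the Gaussian and Cauchy kernels, suppose EigenPro $\epsilon$-approximates a function with $M$ and the iteration count polynomial in $1/\epsilon$. Then the function is infinitely differentiable wherever the density is positive.

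Subsampling alone can cause this failure. For standard Gaussian data and a Gaussian kernel, the step function requires subsample size times iteration count $\exp(\Theta(\epsilon^{-4}))$, like plain gradient descent. One iteration with $O(\epsilon^{-4d})$ exact eigenvectors suffices. A superpolynomial gap persists for the training error on a finite sample, even when the subsample is half of the data.

Finally, we find the acceleration that remains for standard Gaussian data. With optimal tuning, $M^{o(1)}$ iterations of EigenPro are worth $M^{\theta+o(1)}$ iterations of gradient descent. The exponent is $\theta=1$ for the Cauchy kernel, and an explicit function of the bandwidth for the Gaussian kernel.

## 1 Introduction

Large kernel machines are usually trained by first order methods, so what they can learn depends on the number of iterations one can afford. Ma and Belkin [MB17] called the set of functions that can be approximated within a given budget the *computational reach* of the method. Under a condition on the eigenfunctions, they showed that polynomially many steps of gradient descent with a smooth kernel reach only infinitely differentiable functions. This excludes the step function, the simplest target in classification.

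Their remedy, EigenPro, lowers the top $k$ eigenvalues of the covariance operator to $\lambda_{k+1}$. With exact eigenvectors the step size can then grow by the factor $\lambda_1/\lambda_{k+1}$. For Gaussian data and a Gaussian kernel, this factor is exponential in $k^{1/d}$, which is enough to learn the step function in polynomial time.

In practice the eigenvectors come from a uniform subsample [MB17, MB19, ABP23]. For fixed $k$, a subsample of size polylogarithmic in the number of data points is known to be almost as good as the full data [APRB24]. Extending the reach, however, requires $k$ to grow with the accuracy. We study that regime in two parts.

First, we prove that the smoothness barrier applies to EigenPro itself when the data have a Schwartz density (Theorem 1). This covers all nondegenerate Gaussian mixtures and all smooth compactly supported densities. The result holds with infinite data and noiseless labels, and the parameters may be tuned with knowledge of the target. For the step function it has a counterpart for the training error on a finite sample (Theorem 2).

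Second, for standard Gaussian data we find the exact exponent of the acceleration (Theorem 3). It yields an exponential separation between exact and subsampled eigenvectors (Corollary 2).

All the lower bounds concern kernels in the class defined below, a fixed dimension, a stable step size, and rank at most a fixed fraction of the subsample size.

The mechanism is as follows. A smooth density fades out gradually, so a subsample leaves a wide region at the edge of the data unvisited. The preconditioner barely affects functions concentrated there, and these functions limit the step size. Flattening more of the spectrum does allow a larger step. But the step grows more slowly than the preconditioner shrinks the directions it has seen, and the iteration stalls on typical points. A leave-one-out argument makes this trade-off precise without any estimate of the eigenvalues.

## 2 EigenPro iteration with a subsample

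**Kernels.** Let $K(x,z)=\int_{\mathbb R^d}e^{i\xi\cdot(x-z)}w(|\xi|)\,d\xi$, with $K(x,x)=1$. We call $K$ *regular* if $w$ is positive and nonincreasing on $(0,\infty)$, and
$$
\lim_{r\to\infty} w(2r)/w(r)=0,\qquad w(r)\ge ce^{-Cr^2}.
$$
All kernels below are regular. Two examples are:

- the Gaussian kernel $e^{-|x-z|^2/2\sigma^2}$, with $w(r)\propto e^{-\sigma^2r^2/2}$;
- the Cauchy kernel $(1+|x-z|^2/\sigma^2)^{-1}$, a mixture of Gaussian kernels with $w(r)\sim cr^{(1-d)/2}e^{-\sigma r}$.

Iterating the limit condition shows that for every $A>0$ there is $r_A$ with
$$
w(r')\le 2^A(r/r')^A\,w(r)\qquad(r'\ge r\ge r_A).\tag{1}
$$
The RKHS $\mathcal H$ consists of the real functions $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)\,d\xi$ with $\|g\|_{\mathcal H}^2=\int|\hat g|^2/w<\infty$. By Cauchy–Schwarz, $\int|\hat g|\le\|g\|_{\mathcal H}$, and each derivative of $g$ is bounded by a constant times $\|g\|_{\mathcal H}$. Since $w>0$, kernel matrices of distinct points are nonsingular, and $\mathcal H$ is dense in $L^2$ of any probability measure.

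Inner products are taken in $\mathcal H$, and we write $\phi_x=K(x,\cdot)$.

**Data.** The data distribution $\mu$ has a density. The training measure $\nu$ is $\mu$ itself (infinite data), except in Section 3.1, where it is an empirical measure. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and normalize the target so that $\|f\|_\nu=1$.

Let $S:\mathcal H\to L^2(\nu)$ be the inclusion and $\Sigma=S^*S$ the covariance operator. The subsample $x_1,\dots,x_M$ is i.i.d. from $\mu$. Put
$$
\Sigma_M=\frac1M\sum_i\phi_{x_i}\otimes\phi_{x_i},\qquad
\|g\|_M^2=\frac1M\sum_i g(x_i)^2,\qquad
Q_\lambda(g)=\|g\|_M^2+\lambda\|g\|_{\mathcal H}^2 .
$$

**The iteration.** Let $(\hat\lambda_i,\hat e_i)$ be the eigenpairs of $\Sigma_M$, in decreasing order. The preconditioner at *level* $\lambda>0$ is
$$
P=I-\sum_{\hat\lambda_i>\lambda}\Big(1-\frac{\lambda}{\hat\lambda_i}\Big)\hat e_i\otimes\hat e_i .
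$$
We call the number $k$ of terms its *rank*. Taking $\lambda=\hat\lambda_{k+1}$ gives the subsample preconditioner of [MB17, MB19, APRB24]. Since $P^{-1}=\max(\Sigma_M,\lambda)/\lambda$, we have
$$
P\preceq I,\qquad \frac{Q_\lambda(g)}{2\lambda}\le\langle g,P^{-1}g\rangle\le\frac{Q_\lambda(g)}{\lambda}.\tag{2}
$$
A *run* is a choice of $\lambda$, a step size $\eta$, and a number $t\ge1$ of iterations of
$$
f_0=0,\qquad f_{j+1}=f_j-\eta P(\Sigma f_j-S^*f).
$$
Its *error* is $\|f_t-f\|_\nu$. It is *stable* if $\eta\|P^{1/2}\Sigma P^{1/2}\|\le2$. Beyond this threshold the iteration has an exponentially growing mode.

Fix a number $\beta$ with $0<\beta<\mu\{f\ne0\}$. For $\pm1$ labels any $\beta<1$ will do. A run is *admissible* if it is stable and $k\le\beta M$. For comparison, the experiments of [MB17] use $k=M/30$.

The parameters $\lambda,\eta,t$ may depend on the target and on the subsample. Constants $c,C$ may depend on $d,K,\mu,f,\beta$ and on other fixed parameters, but never on $M$, $\epsilon$ or the run.

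**Lemma 1.** *For every stable run and every $g\in\mathcal H$:*

*(a) $\eta\|g\|_\nu^2\le2\langle g,P^{-1}g\rangle\le 2\|g\|_{\mathcal H}^2+2\|g\|_M^2/\lambda$.*

*(b) $\|f_t\|_{\mathcal H}^2\le2\eta t$ and $Q_\lambda(f_t)\le4\lambda\eta t$.*

*(c) If $\eta\|P^{1/2}\Sigma P^{1/2}\|\le1$, then $\|f_t-f\|_\nu^2\le\|g-f\|_\nu^2+\langle g,P^{-1}g\rangle/(\eta t)$.*

*Proof.* Put $B=\sqrt\eta\,SP^{1/2}$. Stability says $\|B\|^2\le2$, which together with (2) gives (a).

Write $f_j=\sqrt\eta P^{1/2}u_j$, so that $u_{j+1}=u_j-B^*(Bu_j-f)$. Then $u_t=B^*\omega(BB^*)f$, where $\omega(a)=\sum_{j<t}(1-a)^j$. On $[0,2]$ we have $|\omega(a)|\le t$ and $|a\omega(a)|\le2$. Hence $\langle f_t,P^{-1}f_t\rangle=\eta\|u_t\|_{\mathcal H}^2\le2\eta t$, and (2) gives (b).

If $\|B\|\le1$, the loss does not increase, and the usual descent inequality gives, for every $u$,
$$
\|Bu_{j+1}-f\|_\nu^2-\|Bu-f\|_\nu^2\le\|u_j-u\|_{\mathcal H}^2-\|u_{j+1}-u\|_{\mathcal H}^2 .
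$$
Summing over $j<t$ with $g=\sqrt\eta P^{1/2}u$ gives (c). ∎

**Comparison with gradient descent.** Let $g_T$ be the result of $\lfloor T\rfloor$ steps of plain gradient descent, with $P=I$ and $\eta=1$. Put $G(T)=\|g_T-f\|_\mu^2$. Since $\|\Sigma\|\le1$, we have $\|g_T\|_\mu\le1$ and $\|g_T\|_{\mathcal H}^2\le2T$. Also $G(T)\to0$, because $\mathcal H$ is dense in $L^2(\mu)$.

Apply the proof of (c) to $P=I$ with $g=f_t$. For every stable run and integer $T\ge1$, this gives
$$
G(T)\le\|f_t-f\|_\mu^2+2\eta t/T.\tag{3}
$$
An upper bound on $\eta$ is therefore an upper bound on the acceleration.

### 2.1 What a successful run requires

The next lemma says that if $Q_\lambda(g)$ is small, then $g$ is small on a set of non-negligible measure. It holds however small the eigenvalues are. The exchangeability argument follows the idea of [CLM+15]. Interlacing lets us apply it at a level that depends on the subsample.

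**Lemma 2.** *Let $V\subset\mathbb R^d$ satisfy $\mu(V)=\beta+5\zeta$ with $\zeta>0$. For all large $M$ there is a set $U\subset V$, determined by the subsample, such that:*

*(a) $g(x)^2\le (M/\zeta)\,Q_\lambda(g)$ for all $x\in U$, all $g\in\mathcal H$, and all levels $\lambda$ of rank at most $\beta M$;*

*(b) $\Pr\{\mu(U)\le p\}\le p/\zeta+e^{-cM}$ for every $p>0$.*

*Proof.* Let $m=\lfloor\beta M\rfloor$, and assume $M\ge m+2$. For a finite set $X$, let $A_X=\sum_{x\in X}\phi_x\otimes\phi_x$, and let $\gamma_X$ be its $(m+1)$-th eigenvalue. Define
$$
\ell_X(x)=\langle\phi_x,(A_X+\gamma_X)^{-1}\phi_x\rangle,\qquad U(X)=\{x\in V:\ell_X(x)\le1/\zeta\}.
$$
Let $X$ be the subsample and $U=U(X)$. A level of rank at most $\beta M$ satisfies $M\lambda\ge\gamma_X$. So (a) follows from the Cauchy–Schwarz inequality $g(x)^2\le\ell_X(x)\langle g,(A_X+\gamma_X)g\rangle$.

For (b), let $X^i=X\setminus\{x_i\}$, and let $\gamma_*>0$ be the $(m+2)$-th eigenvalue of $A_X$. Interlacing gives $\gamma_*\le\gamma_{X^i}\le\gamma_X$. Since also $A_{X^i}\preceq A_X$, we have $U(X^i)\subset U$.

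Let $\Gamma$ be the kernel matrix of $X$, and put $D=\gamma_*(\Gamma+\gamma_*)^{-1}$. The Schur complement formula gives
$$
D_{ii}=\frac1{1+\langle\phi_{x_i},(A_{X^i}+\gamma_*)^{-1}\phi_{x_i}\rangle}\le\frac1{1+\ell_{X^i}(x_i)} .
$$
On the other hand $D\succeq\frac12(I-\Pi)$, where $\Pi$ projects onto the top $m+1$ eigenvectors of $\Gamma$.

Except with probability $e^{-cM}$, at least $(\beta+4\zeta)M+1$ subsample points lie in $V$. In that case
$$
\sum_{x_i\in V}D_{ii}\ge\tfrac12\big((\beta+4\zeta)M+1-(m+1)\big)\ge2\zeta M .
$$
Each term is at most $1$, and is at most $\zeta$ unless $x_i\in U(X^i)$. So at least $\zeta M$ indices satisfy $x_i\in U(X^i)$.

If also $\mu(U)\le p$, each of these indices satisfies both $x_i\in U(X^i)$ and $\mu(U(X^i))\le p$. For a fixed $i$ this has probability at most $p$, because $x_i$ is independent of $X^i$. Markov's inequality gives (b). ∎

**Proposition 1.** *Let $\nu=\mu$, let $\epsilon>0$, and let $M$ be large. There is a constant $c_0>0$ such that, with probability at least $1-C\epsilon^2-e^{-cM}$, every admissible run with error at most $\epsilon$ satisfies*
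$$
\lambda\eta tM\ge c_0.\tag{4}
$$
*For any $\nu$, a stable run satisfying (4) also satisfies*
$$
\eta\,\|g\|_\nu^2\le4\|g\|_{\mathcal H}^2\qquad\text{whenever}\qquad\|g\|_M^2\le\frac{c_0}{4tM}\|g\|_\nu^2 .\tag{5}
$$

*Proof.* Choose $a>0$ such that $V=\{|f|\ge a\}$ has measure greater than $\beta$. The set where $|f_t-f|>a/2$ has measure at most $p=4\epsilon^2/a^2$. If $\mu(U)>p$, some $x\in U$ therefore has $|f_t(x)|\ge a/2$.

Lemmas 2(a) and 1(b) then give $a^2/4\le4\lambda\eta tM/\zeta$, which is (4). Substituting $1/\lambda\le\eta tM/c_0$ into Lemma 1(a) gives (5). ∎

The level has disappeared from (5). Any function that the subsample underestimates by a factor of order $tM$ bounds the step size of every successful run.

## 3 The reach of EigenPro for smooth densities

In this section $\mu$ has a Schwartz density: it is smooth on $\mathbb R^d$, and it and all its derivatives decay faster than any power.

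Call $f$ *polynomially reachable* if there is $b\ge1$ with the following property. For every small $\epsilon$ there is $M\le\epsilon^{-b}$ such that, with probability at least $1/2$, some admissible run with $t\le\epsilon^{-b}$ has error at most $\epsilon$.

**Theorem 1.** *Let $K$ be regular, and let $\nu=\mu$ have a Schwartz density. Every polynomially reachable $f$ agrees almost everywhere with a $C^\infty$ function on the open set where the density is positive.*

We use two classical inequalities.

**Polynomials.** On a fixed box, a polynomial of degree at most $D\ge1$ satisfies Markov's inequality $\|\nabla p\|_\infty\le CD^2\|p\|_\infty$ [DL93]. It has the following consequence.

> **(P)** The box can be cut into at most $CD^{2d}$ congruent boxes so that each such $p$ satisfies $|p|\ge\frac12\|p\|_\infty$ on one of them. In particular, $\|p\|_\infty\le CD^d\|p\|_{L^2}$.

**Tails.** Let $F(u)=\mu\{x^{(1)}>u\}$, where $x^{(1)}$ is the first coordinate. On a half-line, the Landau–Kolmogorov inequality [SC70] states that $\|F'\|_\infty\le C_r\|F\|_\infty^{1-1/r}\|F^{(r)}\|_\infty^{1/r}$ for integers $r\ge2$. All derivatives of $F$ are bounded, so applying it on $[u,\infty)$ gives
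$$
F(u)-F(u+h)\le C_r\,h\,F(u)^{1-1/r}\qquad(h>0).\tag{6}
$$
This is our only use of the smoothness of the density.

The next lemma shows that one region missed by the subsample forces the iterate to be close to a polynomial of low degree on any fixed cube.

**Lemma 3.** *Fix $\alpha\in(0,1/2)$, $c_0>0$ and a cube $\Omega$. The following hold for all large $N$.*

*(a) Suppose $M,t\le N$, and the run is stable and satisfies (4). Suppose some point $z$, at distance at least $N^{-\alpha}$ from the subsample, has $\nu\{|x-z|\le1/N\}\ge N^{-2d-3}$. Then*
$$
\|f_t\|_{\mathcal H}^2\le N^{2d+5}/w(N^{2\alpha}).\tag{7}
$$

*(b) A function satisfying (7) is within $1/N$, uniformly on $\Omega$, of a polynomial of degree at most $N^{5\alpha}$.*

*Proof.* (a) Let $\psi$ be the Fourier transform of a smooth even probability density supported in the unit ball. Then $\psi(0)=1$, $|\psi|\le1$ and $|\nabla\psi|\le1$. Choose $R\ge1$ with $|\psi(x)|\le1/2$ for $|x|\ge R$. Put
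$$
g(x)=\psi\big(RN^\alpha(x-z)\big)^j,\qquad j=\lceil(d+3)\log_2N\rceil .
$$
On the subsample $|g|\le2^{-j}$, so $\|g\|_M^2\le N^{-2d-6}$.

Both $\|\nabla g\|_\infty$ and the radius of the support of $\hat g$ are at most $jRN^\alpha\le N^{2\alpha}\le N/2$. Thus $g\ge1/2$ within distance $1/N$ of $z$, and $\|g\|_\nu^2\ge N^{-2d-3}/4$. By Plancherel's theorem, $\|g\|_{\mathcal H}^2\le C/w(N^{2\alpha})$.

Since $tM\le N^2$, the function $g$ meets the condition in (5). Hence $\eta\le CN^{2d+3}/w(N^{2\alpha})$, and Lemma 1(b) gives (7).

(b) Split the Fourier integral of $f_t$ at $|\xi|=N^{3\alpha}$. By Cauchy–Schwarz and (1) with $A>d$, the square of the high frequency part is everywhere at most
$$
\|f_t\|_{\mathcal H}^2\int_{|\xi|>N^{3\alpha}}w\;\le\;C_A\,N^{2d+5+3\alpha d-\alpha A}.
$$
For a large enough $A$, this is below $1/(4N^2)$.

In the low frequency part, replace $e^{i\xi\cdot x}$ by its Taylor polynomial of degree $D=\lfloor N^{5\alpha}\rfloor$. On $\Omega$ the remainder is at most $(CN^{3\alpha})^{D+1}/(D+1)!\le\exp(-N^{5\alpha})$. By (7) and the lower bound on $w$, we have $\int|\hat f_t|\le\|f_t\|_{\mathcal H}\le\exp(CN^{4\alpha})$. So the replacement changes the function by at most $1/(2N)$. ∎

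*Proof of Theorem 1.* Fix $\alpha\in(0,1/2)$ and a closed cube $\Omega$ on which the density is positive. Let $\epsilon$ be small and $N=\epsilon^{-b}$. We claim that some run with error at most $\epsilon$ satisfies (7). Choose a constant $M_1$ beyond which Proposition 1 applies and $e^{-cM}<1/4$.

Suppose first that $M<M_1$. Then $P-I$ has rank less than $M_1$, so $Pg=g$ for some nonzero $g$ in the span of the top $M_1$ eigenvectors of $\Sigma$. Lemma 1(a) gives
$$
\eta\le2/\lambda_{M_1}(\Sigma),\tag{8}
$$
and (7) follows from Lemma 1(b).

Now let $M\ge M_1$, and let $u$ be the largest first coordinate in the subsample. The variable $F(u)$ is the minimum of $M\le N$ uniform variables. So $F(u)\ge N^{-2}$ with probability at least $1-1/N$. In that case (6) with $r>2/\alpha$ gives $F(u+N^{-\alpha})\ge N^{-2}/2$. Since $\mu\{|x|>N\}=O(N^{-3})$, the set
$$
W=\{x:\ x^{(1)}>u+N^{-\alpha},\ |x|\le N\}
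$$
has measure at least $N^{-2}/4$.

The set $W$ is covered by $(3N^2)^d$ balls of radius $1/N$ centered in $W$. One of them has measure at least $N^{-2d-3}$, and its center serves as $z$ in Lemma 3(a). The failure probabilities here and in Proposition 1 sum to less than $1/2$. This proves the claim.

By Lemma 3(b), $f$ is within $C\epsilon$ in $L^2(\Omega)$ of a polynomial of degree at most $\epsilon^{-5\alpha b}$. Since $\alpha$ is arbitrary, the best $L^2(\Omega)$ approximations $p_D$ of degree $D$ have error $O(D^{-A})$ for every $A$. By Markov's inequality and (P), the series $\sum_j(p_{2^{j+1}}-p_{2^j})$ converges uniformly on $\Omega$ together with all its derivatives. Hence $f$ is smooth on $\Omega$. ∎

**Remark 3.1 (The role of the density).** Some hypothesis on the data is needed. For the heat kernel and the uniform measure on the circle, the running example of [MB17], the eigenfunctions are uniformly bounded. Standard concentration bounds (Section 5) then allow the step $\eta\asymp1/\lambda$ with $M$ polylogarithmic in $1/\lambda$. That distribution has no edge for the subsample to miss.

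### 3.1 Finite data and the training error

The obstruction is also present in the purely numerical problem of fitting a given training set. Let $\nu$ be the empirical measure of $n$ i.i.d. points from $\mu$, and let the subsample consist of the first $M$ of them. "With high probability" means with probability tending to one.

**Theorem 2.** *Let $f(x)=\operatorname{sign}x^{(1)}$. Fix $\beta<1$, $b\ge1$ and $0<\kappa<1/(5d)$.*

*(a) Let $K$ be regular, and let $\mu$ have a Schwartz density that is positive somewhere on $\{x^{(1)}=0\}$. Let $M=M_n\le n/2$. With high probability, no admissible run with $t\le n^b$ has training error at most $n^{-\kappa}$.*

*(b) Let $K$ be Gaussian, $\mu=N(0,I_d)$ and $M=n$. With high probability, an admissible run of rank $O(n^{5\kappa d})$ has training error at most $n^{-\kappa}$ after one iteration.*

*Proof.* Part (b) is proved in Appendix A. For (a), put $\epsilon=n^{-\kappa}$ and $N=n^b$. Choose $\alpha>0$ with $5\alpha bd<\kappa$, and put $D=N^{5\alpha}$, so that $D^d\epsilon\to0$.

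We first show that, with high probability, every admissible run with $t\le N$ and error at most $\epsilon$ satisfies (7). By passing to subsequences, we may assume that $M$ is bounded or tends to infinity. If $M$ is bounded, use (8) and the convergence of the empirical covariance operator to the population one. If $M\to\infty$, we check the hypotheses of Lemma 3(a).

*Inequality (4).* Apply Lemma 2 with $V=\mathbb R^d$. With high probability $\mu(U)>20\epsilon^2$. The $n-M\ge n/2$ remaining points are independent of $U$, and $\epsilon^2n\to\infty$. So with high probability more than $4\epsilon^2n$ of them lie in $U$. At most $4\epsilon^2n$ training points have $|f_t-f|>1/2$. Hence $|f_t|\ge1/2$ somewhere on $U$, and (4) follows as in Proposition 1.

*An isolated point.* Let $u_1>u_2>\cdots$ be the first coordinates of the training points. The values $F(u_i)$ are uniform order statistics. For fixed $j$, with high probability,
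$$
F(u_{j+1})\le\frac{\log n}n,\qquad F(u_{i+1})-F(u_i)\ge\frac1{n\log n}\quad(i\le j).
$$
By (6) with $r$ large, $u_i-u_{i+1}\ge cn^{-1/r}/\log^2n\ge N^{-\alpha}$ for $i\le j$. The $j$ rightmost points all lie in the subsample with probability at most $2^{-j}$, and $j$ is arbitrary. So with high probability some training point $z$ is at distance at least $N^{-\alpha}$ from the subsample. Its mass is $1/n\ge N^{-2d-3}$. This establishes (7).

Now take a closed cube $\Omega$ centered on $\{x^{(1)}=0\}$ on which the density is positive. Let $\Omega_\pm$ be its two halves. Lemma 3(b) gives a polynomial $p$ of degree at most $D$ with $\|(p-f)1_\Omega\|_\nu\le\epsilon+1/N$.

Cut each half as in (P). With high probability every small box contains at least $cnD^{-2d}$ training points, by the Chernoff bound. Therefore
$$
\sup_{\Omega_\pm}|p\mp1|\le CD^d(\epsilon+1/N)\to0 .
$$
This is impossible on the common face of $\Omega_+$ and $\Omega_-$. ∎

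## 4 Step size and acceleration for Gaussian data

We return to infinite data and take $\nu=\mu=N(0,I_d)$. For the Gaussian kernel of bandwidth $\sigma$, define
$$
s=\sqrt{1+4/\sigma^2},\qquad \theta=\frac s2\log\frac{s+1}{s-1}.
$$
Then $\theta>1$, and $\theta\to1$ as $\sigma\to0$.

For a regular kernel with $\log w(r)=o(r^2)$, such as the Cauchy kernel, define $\theta=1$. Comparing spectral densities shows that its RKHS contains the Gaussian RKHS of every bandwidth, with bounded inclusion.

**Theorem 3.** *Let $\mu=N(0,I_d)$, and let $K$ be a kernel of either kind. For each $\delta\in(0,1)$ there is $C$ such that the following hold as $M\to\infty$.*

*(a) For any $\epsilon\le1/2$, with probability at least $1-C\epsilon^2-o(1)$, every admissible run with error at most $\epsilon$ satisfies*
$$
\eta\le\min\{M^{\theta+\delta}\,t^{C},\ M^{C}\,t^{\delta}\}.
$$
*The $o(1)$ term does not depend on $\epsilon$.*

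*(b) Let $T=T_M\ge1$ be given. With high probability, the choice $\lambda=M^{-\theta+\delta}$, $\eta=1/(C\lambda)$ is admissible, and for all $t$,*
$$
\|f_t-f\|_\mu^2\le G(T)+\frac{C(\log M+2\lambda T)}{t}.
$$

Put $L=\log M$ and $B_a=\{|x|^2\le2aL\}$. We have $\mu(B_a^c)=M^{-a+o(1)}$. So for $a>1$ the whole subsample lies in $B_a$ with high probability. The exponent $\theta$ marks the level at which eigenfunctions begin to extend past the boundary of $B_1$. The following two lemmas are proved in Appendices A and B.

**Lemma 4.** *Fix $\delta\in(0,1)$.*

*(a) There is $a\in(0,1)$ such that, for large $M$ and all $g\in\mathcal H$,*
$$
\|g\|_\mu^2\le C\big(\|g1_{B_a}\|_\mu^2+M^{-\theta+\delta}\|g\|_{\mathcal H}^2\big).
$$

*(b) There are $a>1$ and $\gamma>0$ such that, for large $M$, some $g\in\mathcal H$ satisfies*
$$
\|g\|_\mu^2\ge\tfrac12,\qquad\|g1_{B_a}\|_\mu^2\le M^{-\gamma},\qquad\|g\|_{\mathcal H}^2\le M^{\theta+\delta/2}.
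$$

**Lemma 5.** *Fix $a\in(0,1)$ and $A>0$. With high probability, $\Sigma_M$ has $o(M)$ eigenvalues above $M^{-A}$, and*
$$
\|g1_{B_a}\|_\mu^2\le C\big(\|g\|_M^2+M^{-A}\|g\|_{\mathcal H}^2\big)\qquad\text{for all }g\in\mathcal H.
$$

*Proof of Theorem 3.* For (a) we work on the event of Proposition 1.

*The bound $M^Ct^\delta$.* Take $g(x)=(x^{(1)})^je^{-|x|^2/2\sigma^2}$, using $\sigma=1$ for a kernel of the second kind. Expanding the factor $e^{x\cdot z/\sigma^2}$ of the Gaussian kernel in a power series shows that $g$ has squared norm $\sigma^{2j}j!$ in the Gaussian RKHS. With $v=\sigma^2/(\sigma^2+2)$, we have
$$
\|g\|_\mu^2=v^{d/2+j}(2j-1)!!\ge cv^jj!.
$$
With high probability the subsample lies in $B_2$. Then, for all $j\ge1$,
$$
\frac{\|g\|_{\mathcal H}^2}{\|g\|_\mu^2}\le C(\sigma^2+2)^j,\qquad
\frac{\|g\|_M^2}{\|g\|_\mu^2}\le C\Big(\frac{4eL}{vj}\Big)^j .
$$
Let $\kappa=\delta/\log(\sigma^2+2)$. Choose $R\ge2\kappa$ with $4e/(vR)\le e^{-1/\kappa}$, and take $j=\lceil RL+\kappa\log t\rceil$. The second ratio is then at most $Ce^{-j/\kappa}\le CM^{-2}t^{-1}$. So (5) applies and gives $\eta\le C(\sigma^2+2)^j\le M^{C'}t^\delta$.

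*The bound $M^{\theta+\delta}t^C$.* Take $a,\gamma,g$ from Lemma 4(b). If $t>M^{\gamma/4}$, the claim follows from the bound just proved.

Otherwise $\eta$ and $t$ are at most fixed powers of $M$. By (4), $\lambda\ge M^{-A}$ for a constant $A$. For large $M$ we have $\|f_t1_{B_{1/2}}\|_\mu\ge\|f1_{B_{1/2}}\|_\mu-\epsilon\ge1/4$. Lemmas 5 and 1(b) now improve (4) to
$$
\tfrac1{16}\le C\,Q_\lambda(f_t)\le4C\lambda\eta t .
$$
With high probability the subsample lies in $B_a$. Markov's inequality applied to $\|g1_{B_a}\|_M^2$ then gives $\|g\|_M^2\le M^{-\gamma/2}$ with high probability. By Lemma 1(a),
$$
\eta/2\le2M^{\theta+\delta/2}+2M^{-\gamma/2}/\lambda\le2M^{\theta+\delta/2}+C\eta M^{-\gamma/4}.\tag{9}
$$
Hence $\eta\le M^{\theta+\delta}$ for large $M$.

*Part (b).* Combine Lemma 4(a) with Lemma 5 for $A=\theta$. With high probability the rank is $o(M)$, and by (2),
$$
\|g\|_\mu^2\le C\lambda\langle g,P^{-1}g\rangle\qquad\text{for all }g\in\mathcal H.
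$$
So Lemma 1(c) applies with $\eta=1/(C\lambda)$. Use it with $g=g_T$. We have $\|g_T\|_{\mathcal H}^2\le2T$. Since $\mathbb E\|g_T\|_M^2\le1$, we also have $\|g_T\|_M^2\le\log M$ with high probability. Now (2) gives the stated bound. ∎

**Acceleration.** The two halves of Theorem 3 match for each individual target.

**Corollary 1.** *In the setting of Theorem 3, fix $\delta\in(0,1)$ and a sufficiently small $\kappa>0$. Let $E$ be the infimum of the squared error over admissible runs with $t\le M^\kappa$. With high probability,*
$$
G(M^{\theta+\delta})-M^{-\kappa}\;\le\;E\;\le\;G(M^{\theta-\delta})+M^{-\kappa/2}.
$$

*Proof.* The upper bound is Theorem 3(b) with $T=M^{\theta-\delta}$ and $t=\lfloor M^\kappa\rfloor$. It tends to zero. Let $\epsilon^2$ be twice this upper bound, and apply Theorem 3(a) with $\delta/2$. With high probability, every run near the infimum has $\eta t\le M^{\theta+\delta/2+(C+1)\kappa}$. If $(C+2)\kappa<\delta/2$, the lower bound follows from (3). ∎

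**Remark 4.1 (Subsample size for the full step).** With exact eigenvectors, the step $\eta=1/\lambda$ is stable. The proof of (b) shows that a step $c/\lambda$ is stable with high probability when $\lambda\ge M^{-\theta+\delta}$. When $\lambda\le M^{-\theta-\delta}$, the first inequality in (9) shows that, with high probability, every stable step is $o(1/\lambda)$. This needs no restriction on the rank. So $M=\lambda^{-1/\theta+o(1)}$ is necessary and sufficient for a step of order $1/\lambda$.

**The step function.** We can now compare the three methods on the simplest classification target.

**Corollary 2.** *Let $K$ be Gaussian, $\mu=N(0,I_d)$, $f=\operatorname{sign}x^{(1)}$ and $\beta<1$. For small $\epsilon$:*

*(a) Plain gradient descent reaches error $\epsilon$ in $\exp(C\epsilon^{-4})$ iterations.*

*(b) If, with probability at least $1/2$, some admissible run with at most $t$ iterations reaches error $\epsilon$, then $Mt\ge\exp(c\epsilon^{-4})$.*

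*(c) EigenPro with $O(\epsilon^{-4d})$ exact eigenvectors of $\Sigma$ reaches error $\epsilon$ in one iteration.*

*Proof.* Let $q=(s-1)/(s+1)$. The eigenfunctions are graded by a degree $j\ge0$, and those of degree $j$ have eigenvalue $(1-q)^dq^j$. Let $\Pi_J$ be the $L^2(\mu)$ projection onto degrees at most $J$, which has rank $O(J^d)$. Lemma 6 in Appendix A gives $\|f-\Pi_Jf\|_\mu\asymp J^{-1/4}$.

For (a), apply Lemma 1(c) with $P=I$ and $g=\Pi_Jf$, whose squared RKHS norm is at most $Cq^{-J}$.

For (c), let $\lambda$ be the eigenvalue of degree $J+1$, and take $\eta=1/\lambda$. One step removes the residual in degrees at most $J$ and increases no other component.

For (b), Theorem 3(a), or (8) when $M$ is bounded, yields a successful run whose output $g$ has $\|g\|_{\mathcal H}^2\le C(Mt)^C$. Choose $J\asymp\epsilon^{-4}$ with $\|f-\Pi_Jf\|_\mu\ge2\epsilon$. Then
$$
\epsilon^2\le\|g-\Pi_Jg\|_\mu^2\le q^{J+1}\|g\|_{\mathcal H}^2\le Cq^{J+1}(Mt)^C ,
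$$
which gives the claim. ∎

**Remark 4.2 (Damping, SGD and momentum).** The lower bounds of Sections 3 and 4 extend to three common variants.

- A fixed damping factor $\tau\in(0,1]$, as in [MB17], replaces $P$ by an operator between $\tau P$ and $P$ with the same $k$. This changes only constants.
- With mini-batches drawn independently from $\nu$, the mean of the stochastic iterate is $f_t$. By Jensen's inequality, the bounds hold for the root mean square error of SGD with admissible parameters.
- A momentum method replaces $\omega$ in Lemma 1 by another polynomial of degree less than $t$. If $|1-a\omega(a)|\le1$ on $[0,2]$, Markov's inequality for polynomials gives $|\omega|\le t^2$ there. The bounds then hold with $t^2$ in place of $t$.

## 5 Subsampled preconditioners and related work

**The reach of gradient descent.** Theorem 1 extends the smoothness conclusion of [MB17] to the preconditioned method, for our class of kernels and densities. It needs no hypothesis on the growth of eigenfunctions. The limited approximating power of RKHS balls of smooth kernels was studied by Smale and Zhou [SZ03] and by Belkin [Bel18], who applied it to gradient descent with bounded steps. That argument does not bound the reach of EigenPro, whose purpose is to make the step very large. Proposition 1 supplies the missing bound on the step.

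**Upper bounds on the subsample size.** The closest work is that of Abedsoltan, Pandit, Rademacher and Belkin [APRB24]. They show that order $\lambda^{-4}\log^4n$ points bring the condition number within a constant factor of the one obtained with exact eigenvectors.

Multiplicative concentration bounds make $\Sigma_M+\lambda$ comparable to $\Sigma+\lambda$ once $M$ is of order $\mathcal N_\infty(\lambda)\log(1/\lambda)$ [RCR17]. Here $\mathcal N_\infty(\lambda)=\sup_x\langle\phi_x,(\Sigma+\lambda)^{-1}\phi_x\rangle\le1/\lambda$. Hendrikx et al. [HXB+20] prove a similar bound in finite dimension.

All of these are sufficient conditions. For Gaussian data, Remark 4.1 shows that the exponent $1$ is tight for the Cauchy kernel, and that the correct exponent for the Gaussian kernel is $1/\theta<1$.

**Failures of uniform sampling.** It is well known that uniform sampling can miss a small cluster. Díaz et al. [DEF+23] give a block matrix example for Nyström preconditioning. Avron et al. [AKM+17] prove a lower bound on spectral approximation by random Fourier features, based on undersampled frequencies. Such results show that a matrix approximation is poor. They do not exclude a fast iteration with a poor approximation and a retuned step size. Our bounds apply to the iterates at every admissible level and step size.

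**Polynomial least squares.** Functions that are small on the sample and large elsewhere underlie the instability results of Platte, Trefethen and Kuijlaars [PTK11]. They also govern the sample size needed for stable least squares [CDL13], where the difficulty with Hermite polynomials under Gaussian sampling is well known [HD15]. Our test functions are in that tradition.

## 6 Conclusion and perspective

On Gaussian data a subsample gives a large acceleration, about $M^\theta$ for short runs, which is consistent with the practical success of EigenPro. But for regular kernels and Schwartz densities, admissible runs cannot reach a non-smooth target in polynomial time. Exact eigenvectors can, at least for Gaussian data and a Gaussian kernel.

Several cases remain open. We do not cover ranks $k=(1-o(1))M$, unstable steps combined with early stopping, or conjugate gradients. Nor do we cover eigenvectors extracted from an $M\times n$ block of the kernel matrix, as in the RKHS pseudocode of [MB17], since that block involves every training point. Our constants depend on the dimension.

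The proofs place the difficulty in a small part of the data, near the edge of the distribution. This suggests that a subsample which deliberately includes outlying points may extend the reach where a larger uniform subsample cannot.

## Appendix A. Hermite estimates

Let $K$ be Gaussian, and let $\mu=N(0,I_d)$ have density $\rho$. Put $y=\sqrt{s/2}\,x$, and define the unitary map $\mathcal U:L^2(\mu)\to L^2(dy)$ by
$$
(\mathcal Ug)(y)=(s/2)^{-d/4}g(x)\sqrt{\rho(x)}.
$$
We use the classical diagonalization [RW06, §4.3.1], tensorized to $d$ dimensions. The integral operator of $K$ has eigenfunctions $e_{\mathbf j}=\mathcal U^{-1}h_{\mathbf j}$, where $h_{\mathbf j}$, $\mathbf j\in\mathbb N_0^d$, are the orthonormal Hermite functions. The eigenvalues are
$$
\lambda_{\mathbf j}=(1-q)^dq^{|\mathbf j|},\qquad q=\frac{s-1}{s+1}.
$$
We call $|\mathbf j|$ the degree. For $g=\sum g_{\mathbf j}e_{\mathbf j}$, we have $\|g\|_{\mathcal H}^2=\sum g_{\mathbf j}^2/\lambda_{\mathbf j}$.

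Since $(-\Delta+|y|^2)h_{\mathbf j}=(2|\mathbf j|+d)h_{\mathbf j}$, a function $\Phi=\sum c_{\mathbf j}h_{\mathbf j}$ satisfies
$$
\|\nabla\Phi\|^2+\||y|\Phi\|^2=\sum(2|\mathbf j|+d)\,c_{\mathbf j}^2,\tag{10}
$$
with norms in $L^2(dy)$. Note that $q^{sL/2}=M^{-\theta}$, and that $B_a$ corresponds to $\{|y|^2\le asL\}$.

*Proof of Lemma 4(a).* For a kernel of the second kind, take $a\in(1-\delta,1)$. The claim follows from $|g|\le\|g\|_{\mathcal H}$ and $\mu(B_a^c)=M^{-a+o(1)}$.

For the Gaussian kernel, choose $a<1$ with $a^2\theta\ge\theta-\delta$. Put $J=\lfloor a^2sL/2\rfloor$ and $u=\Pi_Jg$. Then
$$
\|g-u\|_\mu^2\le q^{J+1}\|g\|_{\mathcal H}^2\le M^{-\theta+\delta}\|g\|_{\mathcal H}^2 .
$$
By (10), $asL\,\|u1_{B_a^c}\|_\mu^2\le(2J+d)\|u\|_\mu^2$. Thus $\|u1_{B_a^c}\|_\mu^2\le(a+o(1))\|u\|_\mu^2$, and so $\|u\|_\mu\le C\|u1_{B_a}\|_\mu$. The triangle inequality finishes the proof. ∎

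*Proof of Lemma 4(b).* For the Gaussian kernel, choose $a>1$ with $a^3\theta<\theta+\delta/2$. Let $y_0=(a\sqrt{sL},0,\dots,0)$ and
$$
\Phi(y)=\pi^{-d/4}e^{-|y-y_0|^2/2}.
$$
By the generating function of the Hermite polynomials, $\Phi$ is a combination of the functions $h_{(j,0,\dots,0)}$. Its squared coefficients form the Poisson distribution with mean $|y_0|^2/2=a^2sL/2$.

Let $\mathcal Ug$ be the part of $\Phi$ of degree at most $a^3sL/2$. By the Poisson tail bound, the discarded part has squared norm at most $M^{-c}$. In particular $\|g\|_\mu^2\ge1/2$.

By the Gaussian tail bound, the integral of $\Phi^2$ over $\{|y|^2\le asL\}$ is at most $\exp(-(a-\sqrt a)^2sL)$. Hence $\|g1_{B_a}\|_\mu^2\le M^{-\gamma}$ for some $\gamma>0$. Finally,
$$
\|g\|_{\mathcal H}^2\le Cq^{-a^3sL/2}=CM^{a^3\theta}\le M^{\theta+\delta/2}.
$$

For a kernel of the second kind, choose a Gaussian bandwidth whose exponent is less than $1+\delta/4$. Apply the Gaussian case with $\delta/4$ in place of $\delta$, and use the bounded inclusion of the Gaussian RKHS in $\mathcal H$. ∎

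**Lemma 6.** *For $f=\operatorname{sign}x^{(1)}$ and $J\ge1$, we have $\|f-\Pi_Jf\|_\mu\asymp J^{-1/4}$.*

*Proof.* The function $\Phi=\mathcal Uf$ is $\operatorname{sign}y^{(1)}$ times a Gaussian. We also write $\Pi_J$ for the corresponding projection in $L^2(dy)$. Let $h=J^{-1/2}$, and obtain $\Phi_h$ by replacing the sign with $\max(-1,\min(1,y^{(1)}/h))$. Then $\|\Phi-\Phi_h\|^2\le Ch$, and the left side of (10) for $\Phi_h$ is at most $C/h$. By (10),
$$
\|\Phi-\Pi_J\Phi\|\le C\sqrt h+\frac C{\sqrt{hJ}}\le CJ^{-1/4},\qquad
\|\nabla\Pi_J\Phi\|\le\frac C{\sqrt h}+C\sqrt{Jh}\le CJ^{1/4}.
$$
The first inequality is the upper bound.

Translation by $\ell\le1$ in the first coordinate changes $\Phi$ by at least $c\sqrt\ell$ in $L^2(dy)$. It changes $\Pi_J\Phi$ by at most $C\ell J^{1/4}$. Therefore
$$
c\sqrt\ell\le2\|\Phi-\Pi_J\Phi\|+C\ell J^{1/4}.
$$
Taking $\ell$ to be a small multiple of $J^{-1/2}$ gives the lower bound. ∎

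*Proof of Theorem 2(b).* Let $J=\lceil n^{5\kappa}\rceil$ and $g=\Pi_Jf$. By Lemma 6, $\mathbb E\|g-f\|_\nu^2\le CJ^{-1/2}=o(n^{-2\kappa})$. Also $\|g\|_{\mathcal H}^2\le Cq^{-J}$.

Let $k$ be the number of indices with $|\mathbf j|\le2J$, so that $k=O(n^{5\kappa d})=o(n)$. Take $\lambda=\hat\lambda_{k+1}$ and $\eta=1/\lambda$. Since $M=n$, we have $\Sigma_M=\Sigma$, and this run is admissible.

The functions $\sqrt{\lambda_{\mathbf j}}\,e_{\mathbf j}$ form an orthonormal basis of $\mathcal H$. By the min-max principle, $\lambda$ is at most the trace of the compression of $\Sigma_M$ to degrees above $2J$. Hence
$$
\mathbb E\lambda\le\sum_{|\mathbf j|>2J}\lambda_{\mathbf j}\le CJ^dq^{2J}.
$$
One iteration removes the residual along the top $k$ eigenvectors of the kernel matrix and increases no other component. The training error is therefore at most $\|g-f\|_\nu+\sqrt\lambda\,\|g\|_{\mathcal H}$. By Markov's inequality, this is at most $n^{-\kappa}$ with high probability. ∎

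## Appendix B. Sampling the bulk of a Gaussian

*Proof of Lemma 5.* Let $r=M^{-(1-a)/(2d)}$, and choose a fixed integer $j$ with $r^{2j}=o(M^{-A})$. Consider the cubes of a grid of side $r$ that meet $B_a$. There are $O(L^{d/2}r^{-d})=o(M)$ of them. On each, the density is at least $cM^{-a}$ and varies by a factor $1+o(1)$.

Cut each cube $\Omega$ into a fixed number of subcubes, as in (P) for polynomials of degree less than $j$. The expected number of subsample points in each subcube is at least $cM^{(1-a)/2}$. By the Chernoff and union bounds, with high probability every subcube of every $\Omega$ contains at least $cM\mu(\Omega)$ of them.

On $\Omega$, any $g\in\mathcal H$ is within $Cr^j\|g\|_{\mathcal H}$ of its Taylor polynomial $p$ of degree $j-1$ at the center. On one of the subcubes, $|p|\ge\frac12\sup_\Omega|p|$. Each subsample point $x_i$ in that subcube satisfies
$$
\sup_\Omega g^2\le C\big(g(x_i)^2+r^{2j}\|g\|_{\mathcal H}^2\big).
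$$
Averaging over these points gives
$$
\int_\Omega g^2\,d\mu\le\frac CM\sum_{x_i\in\Omega}g(x_i)^2+C\mu(\Omega)\,r^{2j}\|g\|_{\mathcal H}^2 .
$$
Summing over the cubes proves the inequality in the lemma.

For the eigenvalue count, consider the functions $g\in\mathcal H$ whose Taylor polynomials of degree $j-1$ vanish on every cube, and which vanish at every subsample point outside $B_a$. With high probability there are $o(M)$ such points, so this subspace has codimension $o(M)$. On it,
$$
\|g\|_M^2\le Cr^{2j}\|g\|_{\mathcal H}^2\le M^{-A}\|g\|_{\mathcal H}^2 .
$$
The min-max principle completes the proof. ∎
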